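\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title[The Legendre Condition and Exposed Points]{The Legendre Condition and the Exposed Points of Minimizers among Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier showed, in the plane and under technical assumptions, that a minimizer of a nowhere convex functional among convex functions is not strictly convex on any open set. The second variation is hard to use here, because convexifying a perturbation creates an error which is in general only $o(\epsilon)$. We prove that nevertheless, in every dimension, a minimizer of $\int f(\nabla u)+G(x,u)$, with $0\le f\in C^2$ and $G\in C^1$, satisfies at almost every exposed point the Euler--Lagrange equation, and the Legendre condition on the range of its Hessian. The restriction to the range cannot be removed. In every dimension $n\geq2$ and for every such $f$ which is nowhere convex, including Newton's resistance, we construct a domain and a smooth linear term $G$ for which the exposed points of every minimizer fill all but an arbitrarily small fraction of the domain.
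\end{abstract}

\maketitle

\section{Introduction}
Lachand-Robert and Peletier \cite{lrp} investigated the case $n=2$, $G=0$ of the problem of minimizing
\begin{equation}\label{J}
J(u)=\int_\Omega \big(f(\nabla u)+G(x,u)\big)\,dx
\end{equation}
in the class
$$\mathcal C:=\{u:\Omega\to[0,1];\ u\text{ convex}\}.$$
Throughout this paper $\Omega\subset\R^n$ is bounded, open and convex, $f\in C^2(\R^n)$ is non-negative, and $G\in C^1(\bar\Omega\times[0,1])$. One calls $f$ \textit{nowhere convex} if $d^2f$ has a negative eigenvalue everywhere. The Legendre condition $d^2f(\nabla u)\geq0$ then fails at every point, so one expects a minimizer to saturate the convexity constraint. With some technical hypotheses on $f$, the following is proved in \cite{lrp}.

\begin{theorem}\label{thm:lrp}
Let $n=2$ and $G=0$. If $f$ is nowhere convex, a minimizer of \eqref{J} in $\mathcal C$ is not strictly convex on any non-empty open convex subset of $\Omega$.
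\end{theorem}

The main example is Newton's problem of minimal resistance, in which $f(p)=(1+|p|^2)^{-1}$. For this problem Brock, Ferone and Kawohl \cite{bfk} had found that $\det d^2u=0$ on open sets where $u$ is $C^2$. Plakhov \cite{p1,p2} proved, again for $n=2$ and $G=0$, that the extreme points of the epigraph of a minimizer are limits of singular points.

Lower order terms have been studied mostly for convex bodies. Lamboley and Novruzi \cite{ln} showed that optimal planar convex sets are polygonal away from the obstacles whenever the Lagrangian is $C^2$ and strongly concave in the derivative, whatever its lower order terms are. In higher dimensions, smooth pieces of positive Gauss curvature are excluded in \cite{bfl,lnp}. For the P\'olya--Szeg\H o problem, single points of positive curvature are excluded in \cite{zz}.

To differentiate $J$ at a non-smooth minimizer, one has to make the perturbed function convex again.

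\begin{definition}
The \textbf{$\Gamma$-regularization} $v^{**}$ of a bounded function $v$ on $\Omega$ is the supremum of its affine minorants. A point $x\in\Omega$ is an \textbf{exposed point} of a convex function $u$ if some affine minorant of $u$ equals $u$ at $x$ and nowhere else.
\end{definition}

Thus $u$ is strictly convex exactly when all points are exposed. Over a point which is not exposed, the graph contains a line segment.

For strictly convex $u$, the error $u+\epsilon h-(u+\epsilon h)^{**}$ is $o(\epsilon)$ \cite{lrp}. This suits a first variation, whereas a second variation would call for $o(\epsilon^2)$. Liu \cite{liu} showed, using very flat strictly convex functions, that $o(\epsilon)$ cannot be improved. This raises the question whether the flat functions only obstruct a proof, or whether the Legendre condition can really fail where a minimizer is strictly convex.

We answer this question in two parts. Theorem \ref{thm:A} states that at almost every exposed point of a minimizer the Euler--Lagrange equation holds, and $d^2f(\nabla u)$ is non-negative \emph{on the range of $d^2u$}. No regularity of $u$ is assumed, and $n$ is arbitrary. In particular $\det d^2u=0$ almost everywhere if $f$ is nowhere convex. If $G_u<0$, then almost every point of the graph lies on a segment, whatever $f$ is.

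Theorem \ref{thm:B} shows that in the flat directions the Legendre condition can fail. Let $n\ge2$, let $f$ be any nowhere convex integrand, and let $\delta>0$. On a suitable parallelepiped we find a smooth function $m$ such that, for $G=m(x)u$, the exposed points of every minimizer have measure at least $(1-\delta)|\Omega|$. So, once smooth lower order terms are allowed, Theorem \ref{thm:lrp} has no almost everywhere version. This is in strong contrast with the one-variable result of \cite{ln}. Our arguments do not decide whether the exposed points are negligible when $G=0$.

\section{Main Results}
We write $d^2u(x)$ for the Hessian in the second order Taylor expansion of a convex function. By Alexandrov's theorem it exists almost everywhere, and it is the density of the absolutely continuous part of the distributional Hessian \cite[Chapter 6]{eg}.

\begin{theorem}\label{thm:A}
Let $n\geq1$, and let $u$ minimize \eqref{J} in $\mathcal C$. At almost every exposed point $x$ of $u$,
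\begin{gather}
\tr\big(d^2f(\nabla u)\,d^2u\big)=G_u(x,u),\label{EL}\\
d^2f(\nabla u)\,\zeta\cdot\zeta\geq0\quad\text{for all $\zeta$ in the range of }d^2u(x).\label{Leg}
\end{gather}
\end{theorem}

\begin{proof}
Step 1 localizes the use of the $\Gamma$-regularization in \cite{lrp}. In Steps 2 and 3 we apply the classical oscillating perturbations to the tangent planes of $u$ rather than to $u$ itself, so that convexity is automatic.

Let $E$ be the Borel set of exposed points at which $u$ is differentiable and $0<u<1$. It contains all exposed points of differentiability except at most one. For $y\in E$ let $\ell_y$ be the tangent affine function. If $A\subset E$ is compact and $U$ is a neighborhood of $A$, then by compactness and convexity
\begin{equation}\label{sep}
\inf\{u(x)-\ell_y(x);\ y\in A,\ x\in\Omega\setminus U\}>0.
\end{equation}

\step{Step 1. The first variation.}
Since $\nabla u$ is locally bounded and locally of bounded variation, the chain rule \cite[Theorem 3.96]{afp} shows that
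$$\mu:=G_u(x,u)\,dx-\dv\big(\nabla f(\nabla u)\big)$$
is a Radon measure. Its absolutely continuous part has density $G_u-\tr(d^2f(\nabla u)d^2u)$. If $v\in\mathcal C$ and $v-u$ has compact support, differentiation along $u+s(v-u)$ gives $\int(v-u)\,d\mu\geq0$.

For compact $A\subset E$ and $t>0$ put
$$v_t^+=\max\big\{u,\ t+\sup_{y\in A}\ell_y\big\},\qquad v_t^-=(u-t\mathbf 1_A)^{**}.$$
Then $0\le\pm(v_t^\pm-u)\le t$, with equality on the right on $A$. For any neighborhood $U$ of $A$, both functions equal $u$ outside $U$ when $t$ is small. For $v_t^+$ this is \eqref{sep}.

For $v_t^-$ it suffices that $u-\ell$ be bounded below on $A$ by a positive constant, uniformly over the supporting functions $\ell$ at points of $\Omega\setminus U$. If this fails, there are supporting functions $\ell_j$ at points $x_j\notin U$, and points $y_j\to y$ in $A$, with $(u-\ell_j)(y_j)\to0$. The $\ell_j$ are bounded and any limit supports $u$ at $y$, so $\ell_j\to\ell_y$. Then $(u-\ell_y)(x_j)\to0$, contrary to \eqref{sep}.

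Hence $v_t^\pm\in\mathcal C$ for small $t$, and $(v_t^\pm-u)/t\to\pm\mathbf 1_A$ boundedly. Thus $\mu(A)=0$. As $A$ is arbitrary, $|\mu|(E)=0$, which gives \eqref{EL}.

\step{Step 2. An oscillating competitor.}
Suppose that \eqref{Leg} fails on a subset of $E$ of positive measure. Write $H=d^2u(x)$. There are a vector $\xi$, a constant $K$ and a compact set $A\subset E$ with $|A|>0$ such that, for all $x\in A$, $H$ exists and
\begin{equation}\label{bad}
d^2f(\nabla u)H\xi\cdot H\xi<0,\qquad (u-\ell_x)(x+z)\le K|z|^2\quad(|z|\le1/K).
\end{equation}
After scaling $\xi$ we have $0<\alpha:=H\xi\cdot\xi\le\frac12$ on $A$. Let $\chi=2+\sin$. For $\theta\in[0,2\pi]$ and large integers $k$ define
$$v=\max\Big\{u,\ \sup_{y\in A}\big[\ell_y+k^{-2}\chi(\theta+k\xi\cdot\nabla u(y))\big]\Big\},\qquad\phi=v-u.$$
Then $0\le\phi\le3k^{-2}$. By \eqref{sep}, $\phi$ is supported in open sets $U_k$ which decrease to $A$, so $v\in\mathcal C$. All the estimates below are uniform in $\theta$. Step 1 gives $\int\phi\,d\mu=o(k^{-2})$.

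If $x\in A$, both $u$ and $v$ lie between $\ell_x$ and $\ell_x+Ck^{-2}$ on the ball of radius $2/k$ about $x$. Therefore $|\nabla\phi|\le C/k$ within distance $1/k$ of $A$. Next put $\eta=\min\{1,k\dist(\cdot,A)\}$. Testing the inequality $-\Delta\phi\le\Delta u$ with $\eta^2\phi$, we get
$$\int\eta^2|\nabla\phi|^2\le2\int\eta^2\phi\,d\Delta u+4\int\phi^2|\nabla\eta|^2\le Ck^{-2}\big(\Delta u(U_k\setminus A)+|U_k\setminus A|\big).$$
Together these bounds give $\int_{\Omega\setminus A}|\nabla\phi|^2=o(k^{-2})$. The gradients of $u$ and $v$ are uniformly bounded on $U_k$, so Taylor's formula yields
\begin{equation}\label{second}
0\le J(v)-J(u)=\frac12\int_Ad^2f(\nabla u)\nabla\phi\cdot\nabla\phi\,dx+o(k^{-2}).
\end{equation}

\step{Step 3. The limit on $A$.}
Let $x$ be a density point of $A$. Take any sequence of values of $(k,\theta)$ with $k\to\infty$ and $\theta_k:=\theta+k\xi\cdot\nabla u(x)\to\theta_*$ modulo $2\pi$. The functions $u_k(z)=k^2(u-\ell_x)(x+z/k)$ converge locally uniformly to $\frac12Hz\cdot z$. The function $v_k(z)=k^2(v-\ell_x)(x+z/k)$ is the supremum of $u_k$ and of the functions
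$$\ell+\chi(\theta_k+\xi\cdot\nabla\ell),\qquad\ell\text{ tangent to $u_k$ at a point of }k(A-x).$$
At a fixed $z$, only those $\ell$ with $\ell(z)\ge u_k(z)-3$ matter. They are bounded, and each of their limits lies below a tangent of $\frac12Hz\cdot z$ with the same slope. Conversely, every tangent of this quadratic form is a limit of tangents at points of $k(A-x)$, because $x$ is a density point. Hence
\begin{align*}
\lim v_k(z)&=\sup_{z'}\Big[Hz'\cdot z-\tfrac12Hz'\cdot z'+\chi(\theta_*+\xi\cdot Hz')\Big]\\
&=\tfrac12Hz\cdot z+\chi_\alpha(\theta_*+H\xi\cdot z),
\end{align*}
where $\chi_\alpha(\theta)=\max_s[\chi(\theta+s)-s^2/(2\alpha)]$. Since $\alpha\le\frac12$, the last bracket is uniformly concave in $s$. So $\chi_\alpha$ is periodic and $C^1$, and it takes both values $1$ and $3$.

Subgradients of convex functions converge at points where the limit is differentiable. Thus
$$k\nabla\phi(x)-\chi_\alpha'(\theta+k\xi\cdot\nabla u(x))\,H\xi\to0.$$
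Multiply \eqref{second} by $k^2$ and integrate in $\theta$. Dominated convergence gives
$$0\le\int_A\Big(\int_0^{2\pi}\chi_\alpha'(\theta)^2\,d\theta\Big)\,d^2f(\nabla u)H\xi\cdot H\xi\,dx,$$
which contradicts \eqref{bad}.
\end{proof}

\begin{corollary}\label{cor}
Let $u$ minimize \eqref{J} in $\mathcal C$.
\begin{enumerate}
\item If $f$ is nowhere convex, then $\det d^2u=0$ almost everywhere.
\item If $G_u<0$, then for almost every $x$ the point $(x,u(x))$ lies on a line segment contained in the graph.
\item At almost every exposed point where $d^2f(\nabla u)$ is negative definite, $d^2u=0$ and $G_u(x,u)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
A point where $d^2u$ is positive definite is exposed, so (1) follows from \eqref{Leg}. By \eqref{Leg} the left side of \eqref{EL} is non-negative, which gives (2). In (3), \eqref{Leg} forces $d^2u=0$, and then \eqref{EL} applies.
\end{proof}

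For instance, (2) applies in every dimension to Newton's resistance plus any positive multiple of the volume $\int_\Omega(1-u)$. We now turn to the flat directions.

\begin{theorem}\label{thm:B}
Let $n\geq2$ and $0<\delta<1$. Let $f\in C^2(\R^n)$ be non-negative, and suppose that $d^2f(0)$ has a negative eigenvalue. Then there are an open parallelepiped $\Omega$, a function $m\in C_c^\infty(\Omega)$ and a Cantor set $Z\subset\Omega$ with $|Z|\geq(1-\delta)|\Omega|$, such that
$$\int_\Omega\big(f(\nabla u)+m(x)u\big)\,dx$$
attains its minimum in $\mathcal C$, and every point of $Z$ is an exposed point of every minimizer. If $d^2f(0)$ is negative definite, as in Newton's problem, $\Omega$ can be taken to be a cube.
\end{theorem}

\begin{proof}
The minimizer will be piecewise affine outside $Z$, on a nested family of grids, with very rapidly decreasing changes of slope. Every small perturbation of the affine pieces displaces a wall of the grids or meets the constraints. The linear term will charge more for this than the gradient term can gain.

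\step{Step 1. The grids.}
Let $\Xi=\{-4,\dots,4\}^n\setminus\{0\}$, and choose $e$ with $d^2f(0)e\cdot e<0$. For small $s>0$ the map $T\xi=(\sum_i10^i\xi_i)e+s\xi$ is invertible, and $d^2f(0)T\xi\cdot T\xi<0$ on $\Xi$. A linear change of variables replaces $f$ by $f\circ T$. So we may assume that, for some $c>0$,
\begin{equation}\label{Xi}
d^2f(0)\xi\cdot\xi\le-3c|\xi|^2\qquad(\xi\in\Xi).
\end{equation}
No change is needed if $d^2f(0)$ is negative definite. We work on $\Omega=(-1,1)^n$, in the class $\mathcal C_M$ of convex functions with values in $[0,M]$, for a suitable $M\le1$. The dilation $v\mapsto v(M\,\cdot)/M$ then gives the theorem. We write $\|\cdot\|$ for the supremum norm on $\Omega$.

Let $w_0>w_1>\cdots$ be small positive numbers. We define closed cubes called \emph{blocks}, and for each block $Q$ a convex piecewise affine function $\psi_Q$ on $\R^n$. The closed regions of $Q$ on which $\psi_Q$ is affine are the \emph{cells} of $Q$. As cells, they have the same generation as the block $Q$.

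The only block of generation $0$ is $Q_0=\bar\Omega$, with
$$\psi_{Q_0}=\big(\max_i|x_i|-1+w_0\big)_+.$$
It has $2n$ \emph{side cells} and a central cell $Q_1$, which is the only block of generation $1$.

If $Q$ is a block of generation $k\geq1$, cut its $i$th edge at points $c_{i1}<\dots<c_{i4}$ into five intervals of lengths $w_k,s_k,w_k,s_k,w_k$. Put
$$\psi_Q=\sum_{i,j}(x_i-c_{ij})_+.$$
The $5^n$ cells of $Q$ are labelled by the values $\alpha\in\{0,\dots,4\}^n$ of $\nabla\psi_Q$. Those with $\alpha\in\{1,3\}^n$ are the blocks of generation $k+1$. Those which meet $\partial Q$ form the \emph{frame} of $Q$, and the one with $\alpha=0$ is the \emph{corner cell}.

Let $Z$ be the Cantor set of points which lie in a block of every generation. We fix the $w_k$ so small that $|Z|\ge(1-\delta)|\Omega|$. We shall use two separation properties.
\begin{itemize}
\item[(S1)] Distinct blocks of generation $j$ are at distance at least $w_j$.
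\item[(S2)] A block of generation $j+2$ is at distance at least $w_{j+1}$ from every cell of generation $j$ which does not contain it.
\end{itemize}

A cell which is not a block is \emph{final}. Two final cells are \emph{adjacent} if their intersection has dimension $n-1$. Their generations then differ by at most one, and the smaller is called the generation of the pair. Choose decreasing radii $r_k\le w_k$ and the following balls of radius $r_k$. For each final cell $\sigma$ of generation $k$, take a ball $B_\sigma$ with $2B_\sigma\subset\sigma$. For each adjacent pair of generation $k$, take a ball $B_{\sigma\tau}$ centered on $\sigma\cap\tau$ with $2B_{\sigma\tau}\subset\sigma\cup\tau$. Here $tB$ is the concentric dilate of $B$.

Fix smooth cut-off functions $\beta_\sigma,\beta_{\sigma\tau}\ge0$, supported in these balls and equal to $1$ on $\frac12B_\sigma$ and $\frac12B_{\sigma\tau}$. Fix also smooth probability densities $\eta_\sigma$ supported in $\frac12B_\sigma$.

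From now on $C$ denotes constants depending only on $n$ and $f$. Constants $C_k$ may also depend on $k$ and on the choices made so far. Neither depends on the numbers $\epsilon_k$ introduced next.

\step{Step 2. The function $u$.}
Take small positive numbers $\epsilon_0,\theta_0,\theta_1,\dots$ and define $\epsilon_{k+1}$ by
$$\epsilon_{k+1}^{1/2}=\theta_k\epsilon_k.$$
For negative indices put $\epsilon_k=\epsilon_0$ and $\theta_k=\theta_0$. Each of $\epsilon_0,\theta_0,\theta_1,\dots$ will be subject to finitely many upper bounds, determined by $f$ and Step 1. So all the requirements below can be met together.

For a cell $\sigma$ of a block $Q$ of generation $k$, let $a_\sigma$ be the affine function equal to $\psi_Q$ on $\sigma$. Define recursively
$$\ell_{Q_0}=0,\qquad\ell_\sigma=\ell_Q+\epsilon_ka_\sigma,\qquad p_\sigma=\nabla\ell_\sigma.$$
A block of generation $k\ge1$ and its corner cell have the same affine function.

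Let $\F_N$ consist of all cells of generation $N$ and all final cells of smaller generation. These cells tile $\bar\Omega$, and their slopes $p_\sigma$ are distinct. The functions $u_N=\max_{\sigma\in\F_N}\ell_\sigma$ increase to a convex function $u$, and $\|u-u_N\|\le C\epsilon_{N+1}$.

\begin{claim}\label{cl:loc}
Let $j\le N$, and let $\lambda_\tau$ $(\tau\in\F_N)$ be affine functions with $\|\lambda_\tau-\ell_\tau\|\le2\epsilon_{j+1}^{1/2}$. If $\tau\in\F_N$ is contained in a cell $\sigma$ of generation $j$, then the subset of $\bar\Omega$ where $\lambda_\tau$ is the largest of these functions lies within distance $r_{j+1}/3$ of $\sigma$.
\end{claim}

Indeed, let $\sigma$ be a cell of $Q$. Every cell $\sigma'$ of $Q$ contains some $\tau'\in\F_N$, and each such $\tau'$ satisfies
$$\|\lambda_{\tau'}-\ell_Q-\epsilon_ja_{\sigma'}\|\le C\theta_j\epsilon_j.$$
So $a_\sigma\geq\psi_Q-C\theta_j$ wherever $\lambda_\tau$ is largest. If $j\geq1$ and $Q$ is a cell of $Q'$, then likewise $a_Q\geq\psi_{Q'}-C\theta_{j-1}$ there. Now $Q=\{a_Q=\psi_{Q'}\}$ and $\sigma=Q\cap\{a_\sigma=\psi_Q\}$. The claim follows when $\theta_{j-1}$ and $\theta_j$ are small.

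We apply the claim with $\lambda_\tau=\ell_\tau$, and write $F^N_\sigma=\{x\in\bar\Omega;\ u_N(x)=\ell_\sigma(x)\}$.

First, only the side functions are active near $\partial\Omega$, and $u\geq\ell_{Q_1}=0$. So $u\in\mathcal C_M$ with $M:=\epsilon_0w_0$, and $u=M$ on $\partial\Omega$.

Second, let $N>k$. A chosen ball of generation $k$ is at distance at least $r_k$ from the members of $\F_N$ other than its own cells. By (S2), it is at distance at least $w_{j+1}$ from those of generation $j\le k-2$. Hence $u_N=u$ on the ball, and
\begin{equation}\label{balls}
u=\ell_\sigma\ \text{ on }B_\sigma,\qquad u=\max\{\ell_\sigma,\ell_\tau\}\ \text{ on }B_{\sigma\tau}.
\end{equation}
Similarly, if $Q\in\F_N$ is a block, then $F^N_Q$ contains the blocks of generation $N+2$ inside $Q$. Thus every $F_\sigma^N$ has non-empty interior.

Third, let $F^N_\sigma$ meet $F^N_\tau$, and let $j$ be the smaller of the two generations. By (S1), $\sigma$ and $\tau$ lie in one block of generation $j$. By (S2), the larger generation is at most $j+1$. Consequently, if $\sigma$ has generation $k$, then
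\begin{equation}\label{nbr}
|p_\sigma-p_\tau|\le C\epsilon_{k-1}\quad\text{whenever }F^N_\sigma\cap F^N_\tau\neq\emptyset.
\end{equation}
Moreover, for final $\sigma$, the polytope $F_\sigma^N$ and its neighbors across facets do not depend on $N>k$.

Finally, let $x\in Z$ lie in the blocks $Q_0\supset Q_1\supset\cdots$, and put $\ell=\lim\ell_{Q_k}\le u$. Since $u_N(x)=\ell_{Q_{N+1}}(x)$, we have $u(x)=\ell(x)$. If also $u(y)=\ell(y)$, then $a_{Q_{k+1}}(y)\geq\psi_{Q_k}(y)-C\theta_k$ for all $k$. As in the claim, $y$ is within $r_{k+1}/3$ of $Q_{k+1}$, so $y=x$. Thus \emph{every point of $Z$ is an exposed point of $u$}.

\step{Step 3. A concave minorant of $f$.}
Let $P$ be the closure of the set of all $p_\sigma$. Then $0\in P$ and $\nabla u\in P$ almost everywhere. A non-zero difference $p_\sigma-p_\tau$ has the form $\epsilon_k(\xi+O(\theta_k))$ with $\xi\in\Xi$. By \eqref{Xi},
\begin{equation}\label{chord}
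d^2f(0)(p-q)\cdot(p-q)\le-2c|p-q|^2\qquad(p,q\in P).
\end{equation}
We take $\epsilon_0$ so small that the convex hull of $P$ lies in the unit ball, and $d^2f\le d^2f(0)+c\,\mathrm{Id}$ on it. For a large constant $L$ we use an envelope of paraboloids, as in the extension formulas of \cite{alm}:
$$g_0(z)=\sup\sum_it_i\big[f(p_i)+\nabla f(p_i)\cdot y_i-L|y_i|^2\big].$$
The supremum is over all finite convex combinations $z=\sum t_i(p_i+y_i)$ with $p_i\in P$ and $y_i\in\R^n$. The function $g_0$ is concave, and $g_0\geq f$ on $P$. Translating all the $y_i$ together shows that $g_0+L|z|^2$ is convex.

Put $\bar p=\sum t_ip_i$ and $\bar y=\sum t_iy_i$. Every quadratic form $q$ satisfies $\sum t_iq(p_i-\bar p)=\frac12\sum t_it_jq(p_i-p_j)$. So \eqref{chord}, Taylor's formula and Young's inequality give
\begin{align*}
\sum t_if(p_i)&\le f(\bar p)-\tfrac c2\sum t_i|p_i-\bar p|^2,\\
\sum t_i\nabla f(p_i)\cdot y_i&\le\nabla f(\bar p)\cdot\bar y+\tfrac c2\sum t_i|p_i-\bar p|^2+C\sum t_i|y_i|^2.
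\end{align*}
Each sum in the definition of $g_0(z)$ is therefore at most
$$f(\bar p)+\nabla f(\bar p)\cdot\bar y-(L-C)|\bar y|^2.$$
Since $f$ is $C^2$ and non-negative, this is at most $f(z)$ if $L=L(n,f)$ is large. So $g_0\le f$, and $g_0\to-\infty$ at infinity.

Let $R=R(n,f)$ exceed $|\nabla g_0|$ on the compact set $\{g_0\geq-1\}$, and put $g(z)=\sup_y[g_0(z-y)-R|y|]$. Then $g=g_0$ on that set, and $g\le-1$ outside it by concavity. Thus
\begin{equation}\label{g}
g\le f,\qquad g=f\text{ on }P,\qquad|\nabla g|\le R,\qquad-2L\,\mathrm{Id}\le d^2g\le0.
\end{equation}

Write $I(v)=\int_\Omega g(\nabla v)$. For bounded convex functions $v,w$ on $\Omega$ we have
\begin{gather}
|I(v)-I(w)|\le C\|v-w\|,\label{lip}\\
I(v)\geq I(w)\quad\text{if $v\geq w$ and $v-w\to0$ at }\partial\Omega.\label{mono}
\end{gather}
To see this, mollify $g,v,w$ and work on a slightly smaller cube. The difference of the integrals is $\int_0^1\int X_s\cdot\nabla(v-w)\,dx\,ds$, where $X_s=\nabla g(s\nabla v+(1-s)\nabla w)$. We have $|X_s|\le R$ and $\dv X_s\le0$, hence $\int|\dv X_s|\le C$. An integration by parts and a passage to the limit give both assertions.

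\step{Step 4. The penalty.}
Let $v\in\mathcal C_M$. For each final cell $\sigma$ define an affine function $h_\sigma$ by averaging the tangent planes of $v$:
$$(\ell_\sigma+h_\sigma)(x)=\int\eta_\sigma(y)\big[v(y)+\nabla v(y)\cdot(x-y)\big]dy\le v(x).$$
All the balls are at distance at least $r_0$ from $\partial\Omega$, so $\|h_\sigma\|\le C_0$. By \eqref{balls} and an integration by parts,
\begin{equation}\label{kernel}
h_\sigma(x)=\int(v-u)(y)\big[(n+1)\eta_\sigma(y)-\nabla\eta_\sigma(y)\cdot(x-y)\big]dy.
\end{equation}
Put $h_{Q_0}=0$. For any other block $Q$, let $h_Q$ be the function attached to its corner cell. Then $\ell_Q+h_Q\le v$ as well.

For an adjacent pair define
$$D_{\sigma\tau}=\int_{\{\ell_\sigma>\ell_\tau\}}\beta_{\sigma\tau}(v-u-h_\sigma)+\int_{\{\ell_\tau>\ell_\sigma\}}\beta_{\sigma\tau}(v-u-h_\tau).$$
Both integrands are non-negative by \eqref{balls}.

If $\sigma$ is a side cell, then $\ell_\sigma=M$ on the corresponding facet of $\Omega$, so $h_\sigma\le0$ there. Let $x_\sigma$ be the center of this facet. Let $\sigma_*$ be the corner cell of $Q_1$, so that $u=0\le v$ on $B_{\sigma_*}$. Put
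$$\Pi(v)=\int\beta_{\sigma_*}(v-u)-\sum_{\sigma\text{ side cell}}h_\sigma(x_\sigma)+\sum_{k\ge0}\epsilon_{k-4}^{1/3}\sum_{\substack{\text{pairs of}\\ \text{generation }k}}D_{\sigma\tau}.$$
This is a sum of non-negative terms, each linear in $v-u$. In particular,
\begin{equation}\label{pin}
\|h_{Q_1}\|\le C_0\Pi,\qquad|h_\sigma|\le2\Pi\ \text{ on }\sigma\cap\partial\Omega\ \text{ for each side cell }\sigma.
\end{equation}

Let $d_k$ be the maximum of $\|h_\sigma-h_Q\|$, where $Q$ is a block of generation $k$, and $\sigma$ is either a cell of $Q$ or a frame cell of a block of generation $k+1$ in $Q$. Let $\nu_k$ be the number of cells of generation at most $k$.

\begin{claim}\label{cl:rig}
If $\Pi\le\epsilon_{N-3}$, then $S:=\sum_{k=0}^N\nu_{k+3}d_k\le\Pi^{1/2}$.
\end{claim}

Note that $\|h_\sigma\|\le S$ for all cells of generation at most $N$ and for all frame cells of generation $N+1$. Only these cells occur in the proof of the claim. For an adjacent pair, let $\omega_{\sigma\tau}$ be the maximum of $|h_\sigma-h_\tau|$ on $\sigma\cap\tau$. We first show that
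\begin{equation}\label{rigid}
d_k\le C_k\sum\omega_{\sigma\tau}\quad(k\geq1),\qquad d_0\le C_0\Big(\Pi+\sum\omega_{\sigma\tau}\Big).
\end{equation}
The sums are over adjacent pairs taken among the cells of generations $k-1$ and $k$ and the frame cells of generation $k+1$. By finite-dimensional linear algebra, it suffices to prove that $d_k=0$ for any family of affine functions for which these $\omega_{\sigma\tau}$ vanish. For $k=0$ we also assume that the left sides in \eqref{pin} vanish. We use repeatedly that an affine function vanishing on two distinct hyperplanes is zero.

Each facet of a block $Q\ne Q_0$ is contained in a single final cell outside $Q$. Take two adjacent frame cells along this facet. Their functions agree on the hyperplane of the facet and on their common wall, so they are equal. As $n\geq2$, the layers of frame cells along non-opposite facets overlap. Hence all frame cells of $Q$ carry the function $h_Q$. This applies to the blocks of generations $k$ and $k+1$ other than $Q_0$.

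It follows that, in a block $Q$ of generation $k\geq1$, the functions of any two cells with a common wall agree on that wall, whether the cells are final or not. A cell outside the frame, with label $\alpha$, shares walls with the cells $\alpha-e_1$ and $\alpha-e_2$. By induction on $\sum\alpha_i$, it carries $h_Q$ too. For $k=0$, the frame of $Q_1$ carries the function $0$. The function of a side cell then vanishes on two parallel hyperplanes, and is zero. This proves \eqref{rigid}.

Next consider an adjacent pair of generation $j$. Put $z_0=\ell_\tau-\ell_\sigma$ and $z=z_0+h_\tau-h_\sigma$. Since $v$ dominates both $\ell_\sigma+h_\sigma$ and $\ell_\tau+h_\tau$,
$$D_{\sigma\tau}\geq\int_{\frac12B_{\sigma\tau}\cap\{zz_0<0\}}|z|.$$
Inside $\Omega$, the hyperplane $W=\{z_0=0\}$ is within $C\theta_j$ of the hyperplane spanned by $\sigma\cap\tau$. We require $C\theta_j\le r_j/8$.

Let $\omega$ be the supremum of $|z|=|h_\tau-h_\sigma|$ on $W\cap\frac14B_{\sigma\tau}$. Then $|z|\geq\omega/2$ on a part of this disc of $(n-1)$-dimensional measure at least $1/C_j$. From each point of that part, move normally to $W$, towards the side where $zz_0<0$. For a length $\omega/(C_j\|z\|)$ we stay in $\frac12B_{\sigma\tau}$ and keep $|z|\geq\omega/4$. Thus $\omega^2\le C_jD_{\sigma\tau}\|z\|$. As $\|z\|\le C\epsilon_j+2S$, we obtain
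$$\omega_{\sigma\tau}\le C_j\big(D_{\sigma\tau}(\epsilon_j+S)\big)^{1/2}+C_j\theta_jS.$$

For the pairs in \eqref{rigid} with $k\le N$, we have $|j-k|\le1$, $D_{\sigma\tau}\le\epsilon_{k-3}^{-1/3}\Pi$ and $\Pi\le\epsilon_{k-3}$. Therefore
$$D_{\sigma\tau}(\epsilon_j+S)\le\epsilon_{k-3}^{2/3}\Pi+\epsilon_{k-3}^{1/6}\Pi^{1/2}S,$$
and so
$$d_k\le C_k\big(\epsilon_{k-3}^{1/12}+\theta_{k-1}+\theta_k+\theta_{k+1}\big)\big(\Pi^{1/2}+S\big).$$
We require the coefficient of $\Pi^{1/2}+S$ to be at most $2^{-k-2}/\nu_{k+3}$. Summation gives $S\le\frac12(\Pi^{1/2}+S)$, which proves the claim.

\step{Step 5. The energy inequality.}
For $\sigma\in\F_N$ and affine $h$, define
$$\Lambda^N_\sigma(h)=-\sum_{\tau\in\F_N\setminus\{\sigma\}}\frac{f(p_\tau)-f(p_\sigma)-\nabla f(p_\sigma)\cdot(p_\tau-p_\sigma)}{|p_\tau-p_\sigma|}\int_{F^N_\sigma\cap F^N_\tau}h\,d\mathcal H^{n-1}.$$
Let $\sigma$ have generation $k$. A convex subset of $\bar\Omega$ has perimeter at most $C$, so \eqref{nbr} gives $|\Lambda_\sigma^N(h)|\le C\epsilon_{k-1}\|h\|$. If $\sigma$ is final, then $\Lambda^N_\sigma=:\Lambda_\sigma$ does not depend on $N>k$. Put
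$$\Lambda(v)=\sum_{\sigma\text{ final}}\Lambda_\sigma(h_\sigma).$$
If the $\theta_k$ are small, this series converges uniformly on $\mathcal C_M$, and for $N\geq2$
\begin{equation}\label{tail}
\Big|\Lambda(v)-\sum_{\sigma\in\F_N}\Lambda^N_\sigma(h_\sigma)\Big|\le\sum_{k\geq N}C_k\epsilon_{k-1}\le\epsilon_{N-2}.
\end{equation}

\begin{claim}\label{cl:energy}
There is a constant $K$ such that, for all $v\in\mathcal C_M$,
$$\int_\Omega f(\nabla v)\geq\int_\Omega f(\nabla u)+\Lambda(v)-K\Pi(v).$$
If $\Pi(v)=0$, then $v\geq u$ on $\Omega$ and $v=u$ on $Z$.
\end{claim}

If $\Pi=0$, Claim \ref{cl:rig} applies for every $N$, so all $h_\sigma$ vanish. Then $v\geq u$ and $\Lambda(v)=0$, and the inequality follows from \eqref{g} and \eqref{mono}. Also $D_{\sigma\tau}=0$ gives $v=u$ on every $\frac12B_{\sigma\tau}$. These balls accumulate at every point of $Z$, so $v=u$ on $Z$.

If $\Pi\geq\epsilon_1$, the inequality holds for large $K$, since $f\geq0$ and $\Lambda$ is bounded.

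In the remaining case choose $N\geq4$ with $\epsilon_{N-2}\le\Pi<\epsilon_{N-3}$. For a side cell $\sigma$ put $\hat h_\sigma=h_\sigma-h_\sigma\circ\pi_\sigma$, where $\pi_\sigma$ is the orthogonal projection onto the corresponding facet of $\Omega$. For the other cells put $\hat h_\sigma=h_\sigma$. By \eqref{pin} and Claim \ref{cl:rig},
\begin{equation}\label{hat}
\|\hat h_\sigma-h_\sigma\|\le2\Pi,\qquad\|\hat h_\sigma\|\le2\|h_\sigma\|\le2\Pi^{1/2}\qquad(\sigma\in\F_N).
\end{equation}
For $0\le t\le1$ let
$$v_t=\max_{\sigma\in\F_N}(\ell_\sigma+t\hat h_\sigma),$$
and let $F_\sigma(t)\subset\bar\Omega$ be the region where the term $\sigma$ attains the maximum. Claim \ref{cl:loc} applies to this family for all $j\le N-4$. In particular only the side functions are active near $\partial\Omega$. Each equals $M$ on its facet and has slope between $\epsilon_0/2$ and $3\epsilon_0/2$. So $v_t=M$ on $\partial\Omega$.

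Since $v_1-2\Pi\le v\le M$, it follows from \eqref{g}--\eqref{mono} that
\begin{equation}\label{reduce}
\int_\Omega f(\nabla v)\geq I(v)\geq I(\max\{v,v_1\})-C\Pi\geq I(v_1)-C\Pi.
\end{equation}

We now study $I(v_t)=\sum_\sigma g(p_\sigma+t\nabla\hat h_\sigma)|F_\sigma(t)|$. All $F^N_\sigma=F_\sigma(0)$ have non-empty interior. At $t=0$ the wall $F_\sigma^N\cap F_\tau^N$ moves in the direction $p_\tau-p_\sigma$ with normal velocity $(\hat h_\sigma-\hat h_\tau)/|p_\tau-p_\sigma|$. The functions $g$ and $f$ agree to first order on $P$. Using the divergence theorem on each $F^N_\sigma$, we find
\begin{equation}\label{first}
\frac{d}{dt}I(v_t)\Big|_{t=0+}=\sum_{\sigma\in\F_N}\Lambda_\sigma^N(\hat h_\sigma)\geq\Lambda(v)-C\Pi.
\end{equation}
The inequality comes from \eqref{tail} and \eqref{hat}.

For the second derivative we need a bound on the jumps of $\partial_tv_t$. Let $F_\sigma(t)$ meet $F_\tau(t)$, where $\sigma$ has generation $k$ and $\tau$ has generation at least $k$. By Claim \ref{cl:loc} and (S1), both cells lie in one block of generation $\max\{k-3,0\}$. Hence $\|\hat h_\sigma-\hat h_\tau\|\le C\sum_{k-3\le j\le N}d_j$, with $d_j=0$ for $j<0$. The affine functions in $v_t$ are distinct except for finitely many $t$, and each $F_\sigma(t)$ has perimeter at most $C$. So, for all other $t$,
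\begin{equation}\label{jumps}
\sum_{\sigma\neq\tau}\int_{F_\sigma(t)\cap F_\tau(t)}|\hat h_\sigma-\hat h_\tau|\,d\mathcal H^{n-1}\le C\sum_{j=0}^N\nu_{j+3}d_j\le C\Pi^{1/2}.
\end{equation}

The function $V(x,t)=v_t(x)$ is a maximum of finitely many quadratic polynomials. It is therefore semiconvex, and the singular part of its Hessian is non-negative. The absolutely continuous part has only mixed entries, given by $a=\nabla\hat h_\sigma$ on $F_\sigma(t)$. Thus, in the sense of measures,
$$\partial_t\nabla V=a+b,\qquad\begin{pmatrix}d_x^2V&b\\ b^T&\partial_t^2V\end{pmatrix}\geq0.$$
Here $|a|\le C\Pi^{1/2}$. By \eqref{jumps}, the mass of $|b|$ per unit time is at most $C\Pi^{1/2}$.

These properties survive mollification in $(x,t)$, and then $(\partial_t^2V)\,d^2_xV\geq b\otimes b$ pointwise. Mollify $g$ as well, and put $B=-d^2g(\nabla V)$, so that $0\le B\le2L\,\mathrm{Id}$. For $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, an integration by parts gives
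\begin{align*}
\frac{d^2}{dt^2}\int\zeta g(\nabla V)&=\int\zeta\big[\partial_t^2V\tr(B\,d_x^2V)-B(a+b)\cdot(a+b)\big]-\int\partial_t^2V\,\nabla g(\nabla V)\cdot\nabla\zeta\\
&\geq-C\int\zeta\big(|a|^2+|a||b|\big)-R\int|\nabla\zeta|\,\partial_t^2V\\
&\geq-C\Pi-R\int|\nabla\zeta|\,\partial_t^2V.
\end{align*}
Remove the mollification, reading the result as an inequality of distributions in $t$.

Near $\partial\Omega$, the measure $\partial_t^2V$ is carried by the walls between side regions, with density at most $C(\hat h_\sigma-\hat h_\tau)^2/\epsilon_0$. On $F_\sigma(t)$ the distance to the facet of the side cell $\sigma$ is at most $3\dist(\cdot,\partial\Omega)$, and $\hat h_\sigma$ vanishes on that facet. So the density is $O(\dist(\cdot,\partial\Omega)^2)$. The last integral therefore tends to zero along standard cut-off functions $\zeta\to1$.

Hence $I(v_t)+C\Pi t^2$ is convex on $[0,1]$. By \eqref{first},
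$$I(v_1)\geq I(u_N)+\Lambda(v)-C\Pi.$$
Finally, \eqref{lip} and \eqref{g} give
$$I(u_N)\geq I(u)-C\epsilon_{N+1}\geq\int_\Omega f(\nabla u)-C\Pi.$$
Together with \eqref{reduce}, this proves Claim \ref{cl:energy}.

\step{Step 6. The function $m$.}
By \eqref{kernel}, every term of $\Pi(v)$ and of $\Lambda(v)$ is the integral of $v-u$ against a smooth function independent of $v$. All these functions are supported in one compact subset of $\Omega$. Apart from the first two terms of $\Pi$, those of generation $k$ have total $C^k$ norm at most $C_k\epsilon_{k-4}^{1/3}$. We require this to be at most $2^{-k}$. The two series then converge in $C^\infty$, so there is $m\in C_c^\infty(\Omega)$ with
$$\int_\Omega m\,(v-u)=(K+1)\Pi(v)-\Lambda(v).$$
By Claim \ref{cl:energy},
$$\int_\Omega\big(f(\nabla v)+mv\big)\geq\int_\Omega\big(f(\nabla u)+mu\big)+\Pi(v)\qquad(v\in\mathcal C_M).$$
So $u$ is a minimizer. Every minimizer $v$ has $\Pi(v)=0$, hence $v\geq u$, with equality on $Z$. An affine function which exposes a point of $Z$ for $u$ therefore exposes it for $v$.
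\end{proof}

For Newton's integrand, the gradient in this example stays in the region where $d^2f$ is negative definite. By Corollary \ref{cor}(3), in any example with this feature both $d^2u$ and $m$ vanish at almost every exposed point. So the flatness of the construction is necessary there, and $m$ cannot be replaced by a non-zero real analytic function.

\begin{thebibliography}{BFK}
\bibitem[AFP]{afp} L. Ambrosio, N. Fusco and D. Pallara, \textit{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem[ALM]{alm} D. Azagra, E. Le Gruyer and C. Mudarra, \textit{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274 (2018), 3003--3032.

\bibitem[BFK]{bfk} F. Brock, V. Ferone and B. Kawohl, \textit{A symmetry problem in the calculus of variations}, Calc. Var. Partial Differential Equations 4 (1996), 593--599.

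\bibitem[BFL]{bfl} D. Bucur, I. Fragal\`a and J. Lamboley, \textit{Optimal convex shapes for concave functionals}, ESAIM Control Optim. Calc. Var. 18 (2012), 693--711.

\bibitem[EG]{eg} L. C. Evans and R. F. Gariepy, \textit{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem[LRP]{lrp} T. Lachand-Robert and M. A. Peletier, \textit{An example of non-convex minimization and an application to Newton's problem of the body of least resistance}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 18 (2001), 179--198.

\bibitem[LN]{ln} J. Lamboley and A. Novruzi, \textit{Polygons as optimal shapes with convexity constraint}, SIAM J. Control Optim. 48 (2009), 3003--3025.

\bibitem[LNP]{lnp} J. Lamboley, A. Novruzi and M. Pierre, \textit{Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications}, J. Funct. Anal. 270 (2016), 2616--2652.

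\bibitem[Liu]{liu} Z. Liu, \textit{The distance between the perturbation of a convex function and its $\Gamma$-regularization}, arXiv preprint, 2024.

\bibitem[P1]{p1} A. Plakhov, \textit{Method of nose stretching in Newton's problem of minimal resistance}, Nonlinearity 34 (2021), 4716.

\bibitem[P2]{p2} A. Plakhov, \textit{A solution to Newton's least resistance problem is uniquely defined by its singular set}, arXiv:2109.14207.

\bibitem[ZZ]{zz} R. Zhang and N. Zhang, \textit{A single-point obstruction to local minimality in the P\'olya--Szeg\H o capacity--area problem}, arXiv:2611.35295.
\end{thebibliography}

\end{document}
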